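\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\usepackage{indentfirst}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\title{Controllability of Suslov's Problem on an Energy Level\\ without Lie Brackets}
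\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give an elementary proof of the theorem of Putkaradze and Rogers on the
controllability and accessibility of Suslov's problem, in which a rigid body is
steered by varying its constraint vector $\bxi$. We construct the steering
trajectory directly, by letting the flow of the free rigid body carry a regular
curve on the energy ellipsoid. No Lie brackets, rank computations or general
controllability theorems are used. For every positive definite inertia tensor,
and with no bound on the control $\dot\bxi$, the construction joins any two
states of the same positive energy in any prescribed positive time by a real
analytic control. Under the same assumptions it applies to every Lie group of
finite dimension at least three.
\end{abstract}

\tableofcontents

\section{Introduction}

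Deciding which states of a constrained mechanical system can be reached from one
another is a basic question of nonholonomic control. The usual answer goes
through the Lie algebra generated by the vector fields of the system, and
accounts of this theory can be found in \cite{Bloch,Jurdjevic,AgSa}. A standard
test case in nonholonomic mechanics is Suslov's problem \cite{Suslov}, a rigid
body whose angular velocity $\bOm$ must stay orthogonal to a vector $\bxi$ given
in the body frame. For its integrability see \cite{Kozlov}, for multidimensional
and discrete versions see \cite{FeZe}, and for a controlled realization with
omniwheels see \cite{Mik}.

Putkaradze and Rogers \cite{PuRo}, see also the thesis \cite{Rogers}, proposed to
steer the body by moving $\bxi$, with $\dot\bxi$ as the control. Such a control
does no work, so the motion stays on one energy level. Their theorem
\cite[Section~4.2]{PuRo} has two cases. If the inertia tensor $\II$ is a multiple
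of the identity, the system on that level is driftless and controllable.
Otherwise, its drift is nonzero at most points and it is accessible. Their
proof, which is the only one known to us, computes the commutators of the three
control vector fields and shows that a $6\times6$ matrix built from the fields
and their commutators has rank four. It then invokes two general results, the
Chow--Rashevskii theorem and the accessibility rank theorem.

There is a more direct mechanical reason for the theorem. The constraint acts by
a torque along $\bxi$. We may therefore choose the motion $\bOm(t)$ on the energy
ellipsoid first, and then \emph{define} $\bxi$ to be the torque
$\II\dot\bOm-\II\bOm\times\bOm$ that this motion requires. What has to be
arranged is that the torque never vanishes and has the desired values at both
ends. In coordinates that move with the free rigid body flow, this asks only for
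a curve with nonvanishing velocity and with given positions and velocities at its
ends, and such a curve is easy to write down. This one construction settles both
cases of the theorem, and it gives controllability in the second case as well.

The ingredients have the following origins. The torque formula, in normalized
form, appears in \cite[Section~5.1]{PuRo}, where it provides a starting point for
numerical continuation. There the torque is assumed not to vanish, its end
values are not prescribed, and the formula is not applied to controllability.
Recovering states and controls from a freely chosen curve is the method of
differential flatness \cite{FLMR}. Removing a vector field by means of its flow
is variation of constants \cite[Chapter~2]{AgSa}, and removing the zeros of a
derivative by a generic perturbation goes back to Whitney \cite{Whitney}. Our
contribution is to combine these ideas into a short proof. We also note that the
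rank computation in \cite{PuRo} involves only the control vector fields, so
controllability of the rigid body with drift could be deduced from it with the
general theory of unbounded controls \cite{Jurdjevic}. The proof below needs
neither that computation nor that theory.

We proceed in the following order. Section~\ref{sec:background} recalls the
equations and definitions. Section~\ref{sec:group} contains the construction. It
is written for a Lie group of any finite dimension $n\ge3$, since this takes no
extra work. Section~\ref{sec:body} specializes to $SO(3)$, locates the zeros of
the drift and states the resulting theorem. Section~\ref{sec:conclusions}
summarizes the outcome.

\section{Background: Suslov's Problem, Controllability, and Accessibility}
\label{sec:background}

\subsection{Suslov's Equations with a Time-Varying Constraint}

Let $G$ be a Lie group of finite dimension $n\ge3$. Using dual bases, we identify
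its Lie algebra and the dual space with $\R^n$, so that the pairing
$\ip{\cdot}{\cdot}$ is the dot product. Throughout, the inertia operator $\II$ is
a constant, symmetric, positive definite matrix. Free motion obeys
$\II\dot\bOm=\bN(\bOm)$, where $\bN(\bOm):={\rm ad}^*_{\bOm}\II\bOm$. We shall use
only that $\bN$ is a polynomial map satisfying
\begin{equation}\label{eq:nowork}
\ip{\bN(\bOm)}{\bOm}=\ip{\II\bOm}{{\rm ad}_{\bOm}\bOm}=0 .
\end{equation}
A reader interested only in the rigid body may take $n=3$ and
$\bN(\bOm)=\II\bOm\times\bOm$ everywhere.

Suslov's problem with constraint vector $\bxi(t)\ne\bzero$ and control $\bu$ is
the system
\begin{equation}\label{eq:suslov}
\II\dot\bOm=\bN(\bOm)+\lambda\bxi,\qquad \dot\bxi=\bu,\qquad
\lambda:=-\frac{\ip{\bOm}{\bu}+\ip{\bN(\bOm)}{\II^{-1}\bxi}}
{\ip{\bxi}{\II^{-1}\bxi}} .
\end{equation}
For $SO(3)$, clearing the denominator gives the equation
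$\mathbf{q}(\bOm,\bxi)=\bzero$ of \cite{PuRo}. For a fixed energy $e_S>0$, the
energy ellipsoid and the state space are
\begin{equation}
\begin{split}
E&=\left\{\bOm\in\R^n:\ \tfrac12\ip{\II\bOm}{\bOm}=e_S\right\},\\
M&=\left\{(\bOm,\bxi)\in E\times\R^n:\ \ip{\bOm}{\bxi}=0,\ \bxi\ne\bzero\right\}.
\end{split}
\end{equation}
A vector $\bv$ is tangent to $E$ at $\bOm$ exactly when $\ip{\bOm}{\II\bv}=0$.
Hence, for $\bOm\in E$,
\begin{equation}\label{eq:tangent}
(\bOm,\bxi)\in M\quad\Longleftrightarrow\quad
\II^{-1}\bxi\ \mbox{ is a nonzero tangent vector to $E$ at $\bOm$.}
\end{equation}
Thus $M$ is a copy of the tangent bundle $TE$ with the zero section removed, a
manifold of dimension $2n-2$.

\subsection{Controllability and Accessibility}

We keep the conventions of \cite{PuRo,Bloch}. Admissible controls are piecewise
smooth or piecewise analytic; the controls constructed here are analytic, so
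either choice will do. As in \cite{PuRo}, their values in $\R^n$ are
unrestricted. Bounded controls are discussed in Remark~\ref{rem:bounded}.

\begin{definition}
Write $\bx=(\bOm,\bxi)$. The drift $\mathbf{f}(\bx)$ is the value of $\dot\bx$
given by \eqref{eq:suslov} when $\bu=\bzero$. The system is driftless if
$\mathbf{f}$ vanishes on all of $M$.
\end{definition}

\begin{definition}
Fix an initial time $a$. Let $R(\bx_a,t)$ be the set of states attained at time
$t$ by trajectories that start at $\bx_a\in M$ and use admissible controls, and
put $R_b(\bx_a)=\bigcup_{a\le t\le b}R(\bx_a,t)$. The system is controllable if
$\bigcup_{b\ge a}R_b(\bx_a)=M$ for each $\bx_a\in M$. It is accessible if
$R_b(\bx_a)$ has nonempty interior in $M$ for each $\bx_a\in M$ and each $b>a$.
\end{definition}

\section{Steering Suslov's Problem for a Group of Dimension at Least Three}
\label{sec:group}

\subsection{Two Preliminary Observations}

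\paragraph{On recognizing trajectories}
Suppose that $\bOm(t)$ and $\bxi(t)\neq\bzero$ are smooth and satisfy
$\II\dot\bOm=\bN(\bOm)+\mu\bxi$ for some scalar function $\mu(t)$. Let $\lambda$
be given by the formula in \eqref{eq:suslov} with $\bu=\dot\bxi$. The product
rule and \eqref{eq:nowork} give
\begin{equation}
\ddt\ip{\bOm}{\bxi}=(\mu-\lambda)\ip{\bxi}{\II^{-1}\bxi},\qquad
\ddt\,\tfrac12\ip{\II\bOm}{\bOm}=\mu\ip{\bOm}{\bxi}.
\end{equation}
Taking $\mu=\lambda$, we see that a trajectory of \eqref{eq:suslov} that starts
in $M$ stays in $M$. Conversely, if the curve lies in $M$, the first identity
forces $\mu=\lambda$. We record the converse for later use.

\begin{property}\label{prop:traj}
A smooth curve $(\bOm,\bxi)$ in $M$, along which $\II\dot\bOm-\bN(\bOm)$ is always
a multiple of $\bxi$, is a trajectory of \eqref{eq:suslov} with control
$\bu=\dot\bxi$.
\end{property}

\paragraph{On regular curves with prescribed ends}
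Let $a<b$, and let $\bw_a$, $\bw_b$ be nonzero tangent vectors to $E$ at points
$\bp_a$, $\bp_b$. The ellipsoid is a linear image of a round sphere.
Stereographic projection from a point other than $\bp_a$ and $\bp_b$ therefore
gives an analytic chart that contains both points and has image
$\R^{n-1}=\mathbb{C}\times\R^{n-3}$. In this chart, let $\bh(t)$ be the cubic
Hermite polynomial with position $\bp_s$ and velocity $\bw_s$ at the times
$s=a,b$, and let $h_1$ be its component in $\mathbb{C}$. To remove any zeros of
$\dot\bh$, put
\begin{equation}
k(t)=(t-a)^2(b-t)^2e^{it}.
\end{equation}
Both $k$ and $\dot k$ vanish at $a$ and $b$. For $a<t<b$ we have $\dot k\ne0$,
because ${\rm Im}\,(e^{-it}\dot k)=(t-a)^2(b-t)^2$. The image of the smooth plane
curve $t\mapsto-\dot h_1(t)/\dot k(t)$, $a<t<b$, has zero area, so it misses some
$z\in\mathbb{C}$. The curve $\bgam=\bh+(zk,\bzero)$ has the same end positions
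and velocities as $\bh$, and the component $\dot h_1+z\dot k$ of its velocity is
nonzero for $a<t<b$. This establishes the second observation.

\begin{property}\label{prop:curve}
For any $a<b$ and any nonzero tangent vectors $\bw_a$, $\bw_b$ at points
$\bp_a,\bp_b\in E$, there is an analytic curve $\bgam:[a,b]\to E$ with nowhere
vanishing velocity such that $\bgam(s)=\bp_s$ and $\dot\bgam(s)=\bw_s$ for
$s=a,b$.
\end{property}

\subsection{Derivation of the Steering Control}

By \eqref{eq:nowork}, the free vector field $\II^{-1}\bN$ is tangent to $E$. It
is analytic and $E$ is compact, so its flow $\varphi_t:E\to E$ exists for all
$t\in\R$, consists of diffeomorphisms, and is jointly analytic in time and
position.

Suppose that we wish to go from $(\bOm_a,\bxi_a)\in M$ at time $a$ to
$(\bOm_b,\bxi_b)\in M$ at time $b>a$. Pull these data back by the flow:
\begin{equation}\label{eq:pullback}
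\bp_s=\varphi_{-s}(\bOm_s),\qquad
\bw_s=D\varphi_{-s}(\bOm_s)\,\II^{-1}\bxi_s,\qquad s=a,b .
\end{equation}
By \eqref{eq:tangent}, $\bw_s$ is a nonzero tangent vector to $E$ at $\bp_s$.
Take the curve $\bgam$ supplied by Property~\ref{prop:curve} and push it forward:
\begin{equation}\label{eq:steer}
\boxed{\ \bOm(t)=\varphi_t\big(\bgam(t)\big),\qquad
\bxi(t)=\II\,D\varphi_t\big(\bgam(t)\big)\,\dot\bgam(t).\ }
\end{equation}
Since $\dot\bgam\ne\bzero$ and $D\varphi_t$ is invertible, this analytic curve
lies in $M$ by \eqref{eq:tangent}. It has the required end points by
\eqref{eq:pullback}. Finally, the chain rule gives
\begin{equation}
\dot\bOm=\II^{-1}\bN(\bOm)+D\varphi_t(\bgam)\,\dot\bgam,
\qquad\mbox{that is,}\qquad \II\dot\bOm-\bN(\bOm)=\bxi ,
\end{equation}
so it is a trajectory by Property~\ref{prop:traj}. We have arrived at the
following result.

\begin{theorem}[On steering in a prescribed time]\label{thm:steer}
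Let $n\ge3$, let $\II$ be symmetric and positive definite, and let $e_S>0$. For
any $\bx_a,\bx_b\in M$ and any $b>a$, there is a real analytic control
$\bu:[a,b]\to\R^n$ under which \eqref{eq:suslov} has a trajectory in $M$ with
$\bx(a)=\bx_a$ and $\bx(b)=\bx_b$.
\end{theorem}

\begin{remark}[On the dimension of the group]
{\rm The restriction $n\ge3$ is needed. For $n=2$ the set $E$ is an ellipse, and
\eqref{eq:tangent} shows that $M$ has two connected components.}
\end{remark}

\section{Steering Suslov's Problem for Rigid Body Motion}
\label{sec:body}

\subsection{The Zeros of the Drift}

Now let $G=SO(3)$, so that $\bN=\II\bOm\times\bOm$. The theorem of \cite{PuRo}
also describes the drift, which is all that remains to be examined. Setting
$\bu=\bzero$ in \eqref{eq:suslov}, we find that $\mathbf{f}=\bzero$ if and only if
\begin{equation}
\bN=\frac{\ip{\bN}{\II^{-1}\bxi}}{\ip{\bxi}{\II^{-1}\bxi}}\,\bxi ,
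\end{equation}
which holds if and only if $\bN$ is a multiple of $\bxi$. On $M$ we have
\begin{equation}
\bxi\times\bN=\ip{\bxi}{\bOm}\II\bOm-\ip{\bxi}{\II\bOm}\bOm
=-\ip{\bxi}{\II\bOm}\bOm ,
\end{equation}
so the drift vanishes precisely on the closed set
\begin{equation}
Z=\left\{(\bOm,\bxi)\in M:\ \ip{\bxi}{\II\bOm}=0\right\}.
\end{equation}
If $\II$ is a multiple of the identity, then $Z=M$. Otherwise the eigenvectors of
$\II$ lie in at most three proper subspaces, which meet $E$ in a set of zero
area. For every other $\bOm\in E$, the vectors $\bOm$ and $\II\bOm$ are
independent, so the equation $\ip{\bxi}{\II\bOm}=0$ confines $\bxi$ to a line in
the plane orthogonal to $\bOm$. By Fubini's theorem, $Z$ then has measure zero in
$M$, and so its open complement is dense.

\subsection{Controllability and Accessibility of the Rigid Body}

Theorem~\ref{thm:steer} says that $R(\bx_a,b)=M$ for all $\bx_a\in M$ and $b>a$.
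Controllability and accessibility both follow at once from their definitions.
The semi-axes of $E$ are $\sqrt{2e_S/\II_j}$, where $\II_1,\II_2,\II_3$ are the
eigenvalues of $\II$. Together with the description of $Z$, this proves the
theorem of Putkaradze and Rogers in the following stronger form.

\begin{theorem}[On Suslov's rigid body controlled by its constraint]
\label{thm:main}
Consider \eqref{eq:suslov} on $M$ for $G=SO(3)$, with $\II$ symmetric and
positive definite, $e_S>0$, and the control $\dot\bxi$ free to take any value in
$\R^3$.
\begin{enumerate}
\item When $\II=cI_{3\times3}$ with $c>0$, the angular velocity moves on the
sphere of radius $\sqrt{2e_S/c}$ and the system is driftless.
\item For any other $\II$, the angular velocity moves on an ellipsoid that is not
a sphere, and the drift is nonzero on an open dense subset of $M$ of full
measure.
\end{enumerate}
In both cases the system is controllable and accessible. In fact, every state of
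$M$ can be steered to every state of $M$ in any prescribed positive time by a
real analytic control.
\end{theorem}

In \cite{PuRo} the radius in the first case is printed as $c$. This is a harmless
slip, since the radius is determined by $\frac12c|\bOm|^2=e_S$.

\begin{remark}[On bounded controls]\label{rem:bounded}
{\rm
Although \cite{PuRo} works with unbounded controls, a Lie bracket proof also
gives its two conclusions when $\bu$ is confined to a neighborhood $U$ of
$\bzero$. The present method recovers this as well. In the driftless case,
traversing \eqref{eq:steer} at $\varepsilon$ times the speed gives a trajectory
whose control is multiplied by $\varepsilon$. Controllability therefore persists,
with the duration no longer prescribed.

For accessibility, with any $\II$, fix $\bx_a\in M$. Since $\bOm_a\ne\bzero$,
some constant control in the interior of $U$ makes $\lambda(a)\ne0$. Let
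$(\bOm,\bxi)$ be its trajectory and $\lambda(t)$ its multiplier. As $R_b(\bx_a)$
grows with $b$, we may take $b-a$ so small that $\lambda\neq0$ on $[a,b]$ and
$\bOm$ stays in one stereographic chart. In that chart, add to $\bOm$ the cubic
whose value and derivative are $(\bzero,\bzero)$ at $a$ and $(\bp,\bw)$ at $b$.
Call the new curve $\tilde\bOm$ and, keeping the old function $\lambda(t)$, set
\[
\tilde\bxi=\big(\II\dot{\tilde\bOm}-\bN(\tilde\bOm)\big)/\lambda .
\]
Then $\langle\tilde\bOm,\tilde\bxi\rangle=0$, and $\tilde\bxi\to\bxi$ in $C^1$ as
$(\bp,\bw)\to\bzero$. By Property~\ref{prop:traj}, for all small $(\bp,\bw)$ we
obtain a trajectory from $\bx_a$ with control in $U$. The terminal positions and
velocities of the curves $\tilde\bOm$ fill an open subset of $TE$. The map
$(\bOm,\bv)\mapsto\big(\bOm,(\bv-\II^{-1}\bN(\bOm))/\lambda(b)\big)$ is a
diffeomorphism of $TE$, so by \eqref{eq:tangent} the terminal states fill an open
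subset of $M$.
}
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have proved the controllability and accessibility theorem for Suslov's problem
by exhibiting the trajectory \eqref{eq:steer}. Apart from calculus, the
construction uses only that a vector field on a compact manifold has a flow and
that a smooth curve cannot fill the plane. With unbounded controls and positive
definite inertia, it gives controllability on each positive energy level in any
prescribed positive time, with or without drift, for every Lie group of finite
dimension at least three. In particular, the rigid body optimal control problems
of \cite[Section~4.3]{PuRo} have analytic feasible trajectories for all end
points on $E$ and every positive duration. The controls built here are not
claimed to be optimal, and we have not addressed controllability when the drift
is present and the control is bounded.

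\phantomsection
\end{document}
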